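# When Is a Global Reward Almost Local? A Kalton–Roberts Theorem for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming needs rewards that add up over time, but many objectives depend on the whole trajectory. The guarantees of Global Reinforcement Learning for replacing such a *global* reward by a *local* one require submodular or supermodular structure and bounded curvature. We treat arbitrary rewards. Let two trajectories swap segments between points where they meet, and call the largest possible change in their total reward the *exchange defect* $\delta$. We prove that, with $S$ states and horizon $H$, every global reward is within $O(\log^3H\,\log(SH))\,\delta$ of a local reward, uniformly over trajectories. For communicating dynamics with $A$ actions the factor is $O(\log^4S+\log A)$, **independently of the horizon**. No local reward is closer than $\delta/4$, so the defect determines the best approximation up to polylogarithmic factors. Logarithmic factors are necessary. With one state and two actions, the result is the Kalton–Roberts theorem on nearly additive set functions.

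## 1. Introduction

Reinforcement Learning (RL) usually scores a trajectory by summing one reward per step. This is why Bellman's equations hold and why memoryless policies are optimal. Exploration, experiment design and molecule design do not fit this model, because the value of one visit depends on the others. De Santi, Prajapat and Krause (2024) therefore introduced *Global RL*, in which the reward is any function of the trajectory.

Their algorithms replace the global reward by local ones, and they ask how well a single classic MDP can stand in for the original problem. Their answer uses the curvature of monotone submodular and supermodular functions. It says nothing about fully curved or general rewards, and it takes no account of the dynamics. We study the general question:

> *Which property of a global reward determines its distance from the local rewards?*

There is a simple obstruction. If two trajectories swap segments, their total local reward stays the same. A reward that changes greatly under such a swap is therefore far from local. We show that, up to polylogarithmic factors, this is the only obstruction.

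The difficulty is that errors accumulate. Repairing one time step after another loses a factor of order $H$, and we know of no better earlier bound for general dynamics. For unconstrained set functions, Kalton and Roberts (1983) showed that the loss is an absolute constant. Their argument splits and merges arbitrary sets, whereas trajectories can be recombined only where they meet.

Our contributions are the following.

- The *exchange defect*, a measure of non-additivity for arbitrary rewards that accounts for the dynamics (Section 3).
- A recombination method that compares any two trajectory distributions with the same occupancy (Section 5).
- A polylogarithmic approximation theorem for all dynamics, and a horizon-free one for communicating dynamics. Both yield guarantees against the best non-Markovian policy (Section 6.1).
- Lower bounds that fix the worst-case loss up to a factor $O(\log^3H)$, and a proof that finding the local reward from value queries is hard (Section 6.2).

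## 2. Preliminaries

**Controlled Markov Process (CMP).** A CMP is a tuple $\mathcal M=\langle\mathcal S,\mathcal A,P,\mu_0,H\rangle$ with $S$ states, $A$ actions, transition kernel $P$, initial distribution $\mu_0$ and horizon $H\ge1$. A trajectory $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$ is *admissible* if its initial state and all its transitions have positive probability. We consider only admissible trajectories. The CMP is *communicating* if every state can be reached from every other state.

**Rewards.** A *global reward* is any real function $F$ on trajectories. A reward is *local* if it has the form $r(\tau)=\sum_t r_t(s_t,a_t,s_{t+1})$. A local reward defines a classic finite-horizon MDP.

**Policies.** Write $\mathcal J(\pi)=\mathbb E_\pi F(\tau)$. Following De Santi et al. (2024), the suboptimality gap is $\mathcal R(\pi)=\mathcal J^\star-\mathcal J(\pi)$, where $\mathcal J^\star$ is the optimum over all history-dependent policies.

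## 3. The Exchange Defect

Let $\chi_\tau$ be the indicator vector of the time-stamped transitions $(t,s_t,a_t,s_{t+1})$ of $\tau$.

**Definition 1 (Exchange defect).** Trajectories $(\tau_1,\tau_2;\tau_3,\tau_4)$ form an *exchange* if $\chi_{\tau_1}+\chi_{\tau_2}=\chi_{\tau_3}+\chi_{\tau_4}$. The exchange defect of $F$ is
$$\delta(F)=\max_{\text{exchanges}}\big|F(\tau_1)+F(\tau_2)-F(\tau_3)-F(\tau_4)\big|.$$

An exchange may swap any number of segments, but it starts from only two trajectories.

**Definition 2 (Stability constant).** Put
$$\Delta(F)=\min_{r\text{ local}}\ \max_\tau|F(\tau)-r(\tau)|.$$
The stability constant $K(\mathcal M)$ is the least $K\ge 0$ such that $\Delta(F)\le K\delta(F)$ for every $F$.

Local rewards have defect zero, so $\delta(F)\le4\Delta(F)$. Our task is to prove the reverse inequality with a small factor.

**Comparison with curvature.** Let $F=F_1+F_2$ be defined on subsets of a set $V$ of state-time pairs. Suppose that $F_1$ is submodular, $F_2$ is supermodular, and both are normalized and monotone with curvature at most $\gamma$. The local reward with weights $F_1(v\mid V\setminus v)+F_2(\{v\})$ lies between $(1-\gamma)F$ and $F$. Hence $\delta(F)\le2\gamma\max_\tau F(\tau)$. The converse fails: the rewards of Proposition 4 are fully curved, yet their defect is a vanishing fraction of their range.

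## 4. Relation with Convex RL

Convex RL applies a utility $U$ to the expected occupancy. An agent evaluated on a single trial instead receives $F(\tau)=U(\chi_\tau)$, and may then benefit from memory (Mutti et al., 2022). Suppose that pooling two trials has little effect:
$$\Big|U\Big(\frac{\chi_{\tau_1}+\chi_{\tau_2}}2\Big)-\frac{F(\tau_1)+F(\tau_2)}2\Big|\le\varepsilon\qquad\text{for all }\tau_1,\tau_2 .$$
Then $\delta(F)\le4\varepsilon$. Corollary 2 below turns this comparison between one and two trials into a bound on the value of unlimited memory. It needs neither convexity nor smoothness.

## 5. A Recombination Method

By duality, $2\Delta(F)$ is the largest difference in expected reward between two trajectory distributions with the same occupancy. We bound this difference in three steps.

**Forgetting.** Making past and future independent at a state costs one exchange, weighted by the probability of visiting it. We do this only where the next transition carries much information about the midpoint of the trajectory. The midpoint has logarithmic entropy, so the total cost is small.

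**Parallel recursion.** Given the midpoint, the two halves can be made independent, and one exchange then acts on both at once. After $O(\log H)$ levels, pairs of consecutive transitions have roughly the statistics of a Markov chain.

**Shortening.** The two distributions now share a constant fraction of their consecutive pairs. We fuse these pairs into single edges. The occupancies remain exactly equal, the trajectories become shorter by a constant factor, and we repeat.

For the horizon-free bound, we apply this result to blocks of length polynomial in $S$ and combine the blocks using concentrator graphs.

## 6. Approximation Guarantees and Hardness

### 6.1 How close is the best local reward?

**Theorem 1 (Stability of local rewards).** There is an absolute constant $C_0$ such that:

1. Every CMP satisfies $K(\mathcal M)\le\min\{(H+1)/2,\ C_0\log^3(2H)\log(2SH)\}$.
2. Every communicating CMP satisfies $K(\mathcal M)\le C_0(\log^4(2S)+\log A)$, for every horizon.

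Thus $\delta(F)/4\le\Delta(F)\le K(\mathcal M)\,\delta(F)$ determines $\Delta(F)$ up to polylogarithmic factors, for every $F$. The proof is in Appendices A–C.

**Corollary 2 (One MDP suffices).** Let $K=K(\mathcal M)$.

1. There is a local reward $r$, depending only on $F$ and the set of admissible trajectories, such that every optimal policy $\pi$ for $r$ has $\mathcal R(\pi)\le2K\delta(F)$.
2. Policies with the same time-indexed state-action occupancy have values within $2K\delta(F)$ of each other.

*Proof.* Take $r$ attaining $\Delta(F)$. Every policy satisfies $|\mathcal J(\pi)-\mathbb E_\pi r|\le K\delta(F)$, and $\mathbb E_\pi r$ depends only on the occupancy. ∎

**Discussion.** Any policy has the same occupancy as its Markovian projection $\pi_t(a\mid s)=\Pr(a_t=a\mid s_t=s)$ (Derman and Strauch, 1966). So discarding all memory changes its value by at most $2K\delta(F)$.

The defect is also necessary here. With deterministic dynamics and a fixed initial state, every trajectory distribution comes from a policy. The largest difference in part 2 is then exactly $2\Delta(F)\ge\delta(F)/2$, by Lemma A.1.

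### 6.2 Hardness of local approximation

**Theorem 3 (Lower bounds).** Let $H\ge2$.

1. The CMP with one state and $A$ actions has $K\ge\frac14\log_2\min\{A,H\}$.
2. For every $q\ge1$, some communicating CMP with $2^q$ states and two actions has $K\ge\frac14\min\{q,H-1\}$.

Over CMPs with at most $S$ states and horizon $H$, the worst stability constant is therefore $\min\{H,\log(SH)\}$, up to a factor $O(\log^3H)$. For communicating CMPs with $A\ge2$ and unrestricted horizon, it lies between $\Omega(\log S+\log A)$ and $O(\log^4S+\log A)$.

Theorem 1 is structural. It cannot be turned into an efficient black-box algorithm.

**Proposition 4 (Query complexity).** Consider one state and $A=H$ actions. For every randomized algorithm making $\mathrm{poly}(H)$ value queries, there is a monotone supermodular $F$ with $\delta(F)=O(\log H)$ on which the returned policy has expected suboptimality gap $H-O(\log H)$.

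Both proofs are in Appendix D.

## 7. Related Work

**Approximate modularity.** Kalton and Roberts (1983) is the closest earlier result. For $S=1$ and $A=2$, trajectories are subsets of $[H]$, and $\delta$ is within a factor two of the largest violation of the modular identity. Theorem 1 then recovers their theorem, with a worse constant. Feige et al. (2017) and Ho and Kania (2026) improved the constant in that setting.

Appendix C adapts the concentrator argument of Kalton and Roberts. Lemma A.1 is the path version of a lemma of Chierichetti et al. (2015), who also proved query lower bounds for set functions. The entropy example in Theorem 3 uses the idea of Ribe (1979).

**Global and submodular RL.** Prajapat et al. (2024) and De Santi et al. (2024) give curvature-dependent approximation ratios. Rohwedder and Zenklusen (2026) give an $O(\log H)$-approximation for monotone submodular rewards in quasi-polynomial time, using policies with memory. Those results are algorithmic and multiplicative. Ours is additive, approximates the reward itself, and holds for every reward.

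**The reward hypothesis.** Shakerinava and Ravanbakhsh (2022) and Bowling et al. (2023) characterize the preferences that Markov rewards represent exactly. Theorem 1 is a robust counterpart for finite horizons and time-dependent rewards. Indeed, $\delta/2$ is the largest utility difference between two fair two-outcome lotteries that contain the same transitions. The exact case $\delta=0$ is classical; compare Dobra (2003).

**Techniques.** Repeated crossover on product spaces was analyzed by Rabani et al. (1995). Chekuri and Pál (2005) recurse on the midpoint of a path. Charging correlations to an entropy budget is familiar from correlation rounding (Raghavendra and Tan, 2012).

## 8. Conclusion

Exchanges between two trajectories determine how well any global reward can be approximated by a local one, up to polylogarithmic factors. For communicating dynamics the horizon plays no role. We have not optimized the constants, and we leave open whether a single logarithm suffices.

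## Appendix A. Networks and Exchanges

**Networks.** A *network* of duration $T$ is a finite directed multigraph whose vertices have integer times $t(v)$, strictly increasing along edges. It has a source at time $0$ and a sink at time $T$, and every vertex and edge lies on a source–sink path. Local rewards are sums of edge weights; they include the constants. Definitions 1 and 2 apply to source–sink paths.

A CMP gives a network with one edge for each admissible time-stamped transition, together with an added source and sink. It has $T=H+2$ and at most $S(H+1)+2$ vertices. Weights on the added edges can be absorbed into the first and last transitions, so its stability constant is $K(\mathcal M)$.

**Laws and flows.** A *law* $\rho$ is a distribution on the paths between two fixed vertices, by default the source and sink. Write $\rho F=\mathbb E_\rho F$. The *flow* $f$ of $\rho$ records the probabilities $f(e)$ and $f(v)$ of visiting each edge and vertex. We ignore vertices and edges of zero flow when conditioning.

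Let $\ell(f)$ be the expected number of interior vertices of the path. The *Markov law* $M(f)$ leaves $v$ along $e$ with probability $P_f(e\mid v)=f(e)/f(v)$. It has flow $f$.

**Lemma A.1.** $2\Delta(F)=\max\{\mu F-\nu F:\ \mu,\nu\text{ have the same flow}\}$.

*Proof.* By linear programming duality, $\Delta(F)$ is the maximum of $\sum_\tau z(\tau)F(\tau)$ subject to $\|z\|_1\le1$ and $\sum_\tau z(\tau)\chi_\tau=0$. Such a $z$ has total mass zero. The feasible $z$ are therefore exactly the vectors $c(\mu-\nu)$ with $0\le c\le\frac12$ and $\mu,\nu$ of equal flow. ∎

**Crossover.** Call $(\alpha,\beta)$ a *crossover pair* if there is a random exchange in which $\tau_1$ and $\tau_2$ each have law $\alpha$, while $\tau_3$ and $\tau_4$ each have law $\beta$. Write
$$\mu\sim_C\nu\quad\text{if}\quad\mu-\nu=C(\alpha-\beta)\text{ for some crossover pair }(\alpha,\beta).$$
In this case $\mu$ and $\nu$ have the same flow. For source–sink laws we also have $|\mu F-\nu F|\le C\delta(F)/2$.

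Crossover pairs form a compact, convex, symmetric set containing every $(\alpha,\alpha)$. So $\sim_C$ is symmetric, and it is preserved by taking mixtures and by increasing $C$. Moreover, $\mu\sim_C\nu\sim_{C'}\rho$ implies $\mu\sim_{C+C'}\rho$.

**Cuts.** A law is *split at $v$* if, given a visit to $v$, the parts before and after $v$ are independent. To *cut* $\rho$ at $v$, replace its conditional law given that visit by the product of the laws of these two parts. Call the result $\rho^v$.

**Lemma A.2.** Let $\rho$ have flow $f$.

1. $\rho\sim_{f(v)}\rho^v$.
2. The cut preserves the joint law of the edges starting before time $t(v)$. It also preserves the joint law of the edges ending after time $t(v)$.
3. If $\rho$ is split at $v'$, then so is $\rho^v$.
4. $\rho\sim_{\ell(f)}M(f)$.

*Proof.* (1) Sample two independent paths conditioned on visiting $v$, and swap their suffixes.

(2) On paths through $v$, these edge sets are the prefix and the suffix. The weights of other paths are unchanged.

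(3) By time reversal, assume $t(v)\le t(v')$ and $v\ne v'$. Being split at $v'$ means that $\rho(pq)=g(p)h(q)$ for prefixes $p$ ending at $v'$ and suffixes $q$. If $p$ avoids $v$, this weight is unchanged. If $p=p_1p_2$ with $p_1$ ending at $v$, the new weight is
$$\frac{\Pr_\rho(\text{prefix }p_1)}{f(v)}\sum_{p_1'}g(p_1'p_2)\ h(q).$$
In both cases it is a function of $p$ times $h(q)$.

(4) Cut at every interior vertex. A law that is split everywhere equals $M(f)$. ∎

By Lemmas A.1 and A.2, every network has $K\le(T-1)/2$. This is the first bound in Theorem 1(1).

**Windows.** Fix vertices $u_0,\dots,u_m$ along a path, where $u_0$ is the source and $u_m$ is the sink. Let $\boldsymbol\rho=(\rho_i)$ be a tuple of laws, with $\rho_i$ on the *window* of paths from $u_{i-1}$ to $u_i$. Let $\Psi(\boldsymbol\rho)$ be the expected value of $F$ on the concatenation of independent samples.

**Lemma A.3 (Parallel exchanges).** Suppose $\delta(F)\le1$.

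1. For $p\in[0,1]$, we have $|\Psi(p\boldsymbol\rho+(1-p)\boldsymbol\rho')-p\Psi(\boldsymbol\rho)-(1-p)\Psi(\boldsymbol\rho')|\le1$. Here tuples are mixed componentwise.
2. If $C\ge4$ and $\mu_i\sim_C\nu_i$ for all $i$, then $|\Psi(\boldsymbol\mu)-\Psi(\boldsymbol\nu)|\le3C$.

*Proof.* (1) Sample independently from two tuples, and swap each window independently with probability $\frac12$. Each resulting path is a sample from the midpoint tuple.

Let $g(p)$ be the expression inside the absolute value. It follows that $|2g(\frac{p+p'}2)-g(p)-g(p')|\le1$. Also $g$ is continuous and $g(0)=g(1)=0$. Let $p$ maximize $|g|$, and assume by symmetry that $p\le\frac12$. Then $2|g(p)|\le|g(2p)|+1\le|g(p)|+1$.

(2) Write $\mu_i+C\beta_i=\nu_i+C\alpha_i$ with crossover pairs $(\alpha_i,\beta_i)$. Divide by $1+C$ and apply (1) to both sides. This gives
$$|\Psi(\boldsymbol\mu)+C\Psi(\boldsymbol\beta)-\Psi(\boldsymbol\nu)-C\Psi(\boldsymbol\alpha)|\le2(1+C).$$
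Independent random exchanges in the windows concatenate to one exchange, so $|\Psi(\boldsymbol\alpha)-\Psi(\boldsymbol\beta)|\le\frac12$. The total is at most $2+\frac52C\le3C$. ∎

## Appendix B. Proof for General Dynamics

The second bound in Theorem 1(1) follows from the next statement. It is essential that the number of edges does not appear in it.

**Theorem B.1.** A network with $n$ vertices and duration $T\ge2$ has $K\le865\,k^3\ln n$, where $k=\lceil\log_2T\rceil$.

By scaling, it suffices to bound $\Delta(F)$ when $\delta(F)\le1$. Put
$$\eta=\frac1{16k},\qquad L=\frac{2\ln n}{\eta}=32k\ln n .$$
Write $\operatorname{Ent}$ for Shannon entropy in nats. The entropy of $M(f)$ is
$$\mathcal E(f)=\sum_vf(v)\ln f(v)-\sum_ef(e)\ln f(e).$$
It is additive over consecutive windows. If $f=\mathbb Ef_Z$ is a mixture of flows, direct expansion gives
$$\mathcal E(f)-\mathbb E\,\mathcal E(f_Z)=\mathbb E\sum_vf_Z(v)\,\mathrm{KL}\big(P_{f_Z}(\cdot\mid v)\,\big\|\,P_f(\cdot\mid v)\big),\tag{1}$$
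where the sum omits the final vertex.

**Lemma B.2 (Forgetting).** Let $\rho$ be a law from $u$ to $w$ with flow $f$, and let $\theta\in(t(u),t(w))$ be a non-integer. Let $Y$ be the pair of endpoints of the edge that crosses time $\theta$. There is a law $\rho'\sim_{3L}\rho$ under which:

1. Given $Y$, the crossing edge, the part before it and the part after it are independent.
2. The conditional flows satisfy $\mathcal E(f)-\mathbb E\,\mathcal E(f_Y)\le\eta\,(\ell(f)+L)$.

*Proof.* The law of $Y$ depends only on $f$, and $\operatorname{Ent}(Y)\le2\ln n=\eta L$.

Call $v$ *early* if $t(v)<\theta$, and *late* otherwise. For early $v$, let $I_v$ be the mutual information between $Y$ and the edge leaving $v$, conditioned on visiting $v$. For late $v$, use the edge entering $v$.

*The cuts.* Examine the early interior vertices in order of decreasing time, and cut at $v$ if $I_v>\eta$ under the current law. Then do the same for the late interior vertices, in order of increasing time.

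No cut changes $I_v$ for a vertex already examined, including a cut at $v$ itself. For early $v$, the value $I_v$ is determined by the law of the edges that end after $t(v)$ and start before $\theta$. All subsequent cuts preserve this law, by Lemma A.2(2). The late case is symmetric.

Let $U^-$ and $U^+$ be the early and late vertices that were cut. In the resulting law, $I_v>\eta$ on $U^-\cup U^+$, and $I_v\le\eta$ at all other interior vertices. By Lemma A.2(3), this law is split at every vertex of $U^-\cup U^+$.

*Their cost.* Reveal the path one edge at a time. The chain rule gives
$$\operatorname{Ent}(Y)=\sum_{\text{proper prefixes }p}\Pr(p)\,I(\text{next edge};Y\mid p).$$
If $p$ ends at $v\in U^-\cup\{u\}$, then the suffix is independent of $p$ given $v$, and it determines $Y$. So the information in that term equals $I_v$. Applying the same argument backwards, we obtain
$$\sum_{v\in U^-\cup\{u\}}f(v)I_v\le\operatorname{Ent}(Y),\qquad\sum_{v\in U^+\cup\{w\}}f(v)I_v\le\operatorname{Ent}(Y).\tag{2}$$
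Hence the cuts cost $\sum_{v\in U^-\cup U^+}f(v)\le2L$.

*The entropy loss.* For a vertex or edge $x$, let $h(x)$ be the entropy of $Y$ conditioned on visiting $x$. With $p_y=\Pr(Y=y)$, Bayes' rule gives
$$f(x)h(x)=f(x)\ln f(x)-\mathbb E[f_Y(x)\ln f_Y(x)]-\mathbb E[f_Y(x)\ln p_Y].$$
Every path has one more vertex than it has edges. Therefore
$$\sum_vf(v)h(v)-\sum_ef(e)h(e)=\mathcal E(f)-\mathbb E\,\mathcal E(f_Y)+\operatorname{Ent}(Y).\tag{3}$$

Next, $f(v)I_v=f(v)h(v)-\sum_ef(e)h(e)$, where the sum is over outgoing edges for early $v$ and incoming edges for late $v$. Summing over $v$ counts each non-crossing edge once. Crossing edges are counted twice, but they have $h(e)=0$.

So the left side of (3) equals $\sum_vf(v)I_v$. By (2), this is at most $2\operatorname{Ent}(Y)+\eta\ell(f)$, which proves part 2.

*Independence.* For each value of $Y$, cut the conditional law at both endpoints of the crossing edge. This costs at most $2$, preserves $Y$ and $f_Y$, and gives part 1. The total cost is at most $2L+2\le3L$. ∎

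**Lemma B.3 (Parallel recursion).** For every source–sink law $\mu$ with flow $f$, there is a mixture $\mu'=\mathbb E\,M(f_Z)$ with $\mathbb Ef_Z=f$ such that
$$|\mu F-\mu'F|\le9kL,\qquad\mathcal E(f)-\mathbb E\,\mathcal E(f_Z)\le\ell(f)/8 .$$

*Proof.* We maintain a finite random variable $Z$. Given $Z$, the path consists of independent windows with fixed endpoints. Each window is *active* or *finished*, and finished windows have Markov laws. Initially $Z$ is constant and there is one active window, with law $\mu$.

In each round, for each value of $Z$, treat every active window as follows. Let $g$ be its flow, $u$ its first vertex and $d$ its duration.

- If $\ell(g)<L$, replace its law by $M(g)$ and mark it finished. By Lemma A.2(4) this costs at most $L$.
- Otherwise apply Lemma B.2 with $\theta=t(u)+\lfloor d/2\rfloor+\frac12$, and append $Y$ to $Z$. The crossing edge becomes a finished window. The outer parts, if nonempty, become active windows of duration at most $d/2$.

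Apply Lemma A.3(2) with $C=3L$, conditionally on the old $Z$. It shows that a round changes the expected reward by at most $9L$.

The overall flow remains $f$. A window of the first kind loses no entropy $\mathcal E$, and one of the second kind loses at most $2\eta\ell(g)$. So a round decreases $\mathbb E\,\mathcal E(f_Z)$ by at most $2\eta\,\mathbb E\,\ell(f_Z)=2\eta\ell(f)$.

After $k$ rounds, each active window has duration at most one. Its paths are single edges, so its law is Markov. The whole conditional law is then $M(f_Z)$, and the total entropy loss is at most $2k\eta\ell(f)=\ell(f)/8$. ∎

Let $G$ be the given network. Let $G^*$ have the same vertices, and one edge for every nonempty directed path of $G$. Expanding edges maps paths of $G^*$ to paths of $G$, and exchanges to exchanges. So $F$ lifts to $G^*$ with defect at most one, and the lemmas above apply with the same $n$ and $k$. Consecutive edges $e,e'$ of $G^*$ can be fused into one edge $ee'$ without changing $F$.

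**Lemma B.4 (Shortening).** Let $\mu,\nu$ be laws on $G^*$ with common flow $f$. There are laws $\mu'',\nu''$ on $G^*$ with a common flow $f''$ such that
$$\ell(f'')\le\tfrac34\ell(f),\qquad|\mu F-\mu''F|\le9kL,\qquad|\nu F-\nu''F|\le9kL .$$

*Proof.* Write $\ell=\ell(f)$, and take $\mu',\nu'$ from Lemma B.3. For edges $e$ entering and $e'$ leaving a vertex $v$, let $q_{\mu'}(e,e')$ be the probability that a path from $\mu'$ uses both. Then
$$q_{\mu'}(e,e')=\mathbb E\big[f_Z(e)P_{f_Z}(e'\mid v)\big].$$
Put $q(e,e')=f(e)P_f(e'\mid v)$. Pinsker's inequality, Cauchy–Schwarz and (1) give
$$\|q_{\mu'}-q\|_1\le\mathbb E\sum_{v\text{ interior}}f_Z(v)\,\|P_{f_Z}(\cdot\mid v)-P_f(\cdot\mid v)\|_1\le\sqrt{2\ell\cdot\ell/8}=\ell/2 .$$
The same bound holds for $\nu'$. Both $q_{\mu'}$ and $q_{\nu'}$ have total mass $\ell$, so their pointwise minimum $m$ has mass at least $\ell/2$.

Sample a path from $\mu'$. Use a fair coin to select either its odd-numbered or its even-numbered interior vertices. At each selected vertex, fuse the incident pair $(e,e')$ with probability $m(e,e')/q_{\mu'}(e,e')$. The selected pairs are disjoint. The resulting law $\mu''$ has $\mu''F=\mu'F$, and its flow is
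$$f''=f+\tfrac12\sum_{e,e'}m(e,e')\,(\mathbf 1_{ee'}-\mathbf 1_e-\mathbf 1_{e'}).$$
The same construction applied to $\nu'$ gives this same flow. Each fusion removes one interior vertex, so $\ell(f'')\le\ell-\ell/4$. ∎

*Proof of Theorem B.1.* Take two laws on $G$ with the same flow, and regard them as laws on $G^*$. Initially $\ell\le2^k$. After $3k$ applications of Lemma B.4, we have $\ell\le1$. By Lemma A.2(4), the two final expectations differ by at most one. Hence
$$|\mu F-\nu F|\le3k\cdot18kL+1=1728\,k^3\ln n+1 .$$
Lemma A.1 completes the proof. ∎

## Appendix C. Proof of the Horizon-Free Bound

We use one published result on expanders.

**Concentrators (Pippenger, 1977).** For all sufficiently large $b$, there is a bipartite graph with $6b$ inputs, $4b$ outputs and at most $36b$ edges, in which every set of at most $3b$ inputs can be matched into the outputs.

**Lemma C.1 (Series composition).** Let $G$ be formed by joining networks $G_1,\dots,G_m$ sink to source. Suppose each has at most $d\ge2$ edges and stability constant at most $\kappa\ge1$. Then $K(G)=O(\kappa+\log d)$, independently of $m$.

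*Proof.* Assume $\delta(F)\le1$, and put $\Gamma=2\Delta(F)$. After subtracting a local reward, we may assume $0\le F\le\Gamma$. By Lemma A.1 there are laws $\mu,\nu$ with a common flow $f$, such that $F=\Gamma$ on the support of $\mu$ and $F=0$ on the support of $\nu$.

*Step 1: a function of flows.* Any two laws on $G_i$ with the same flow are related by $\sim_{4\kappa}$. To see this, let $\mathcal D$ be the compact convex set of differences $\alpha-\beta$ of crossover pairs on $G_i$. For any reward $F'$ on $G_i$, the maximum of $zF'$ over $z\in\mathcal D$ is $\delta(F')/2$; it is attained by randomly ordering the two pairs of an extremal exchange. The expectations of $F'$ under the two laws differ by at most $2\kappa\delta(F')$. By the separation theorem, the difference of the laws lies in $4\kappa\mathcal D$.

For a flow $g=(g_1,\dots,g_m)$, put $\Phi(g)=M(g)F\in[0,\Gamma]$. Let $c=12\kappa+1$. Lemma A.3 gives
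$$|\Psi(\boldsymbol\rho)-\Phi(g)|\le12\kappa\quad\text{whenever }\boldsymbol\rho\text{ has flow }g,\tag{4}$$
$$\Phi(pg+(1-p)g')\ge p\Phi(g)+(1-p)\Phi(g')-c.\tag{5}$$
Swapping some components between two flows changes the sum of their $\Phi$-values by at most one, because it corresponds to an exchange. We call this the *swap bound*.

Choose a flow $u$ with $u(e)\ge1/d$ for all $e$, by averaging in each $G_i$ one path through each edge. Put $f^\circ=\frac78f+\frac18u$. We will show that
$$\Phi(f^\circ)\ge\tfrac34\Gamma-O(\kappa+\log d).\tag{6}$$
The same argument for $\Gamma-F$ and $\nu$ gives this lower bound for $\Gamma-\Phi(f^\circ)$. Adding the two bounds proves the lemma.

*Step 2: sampling.* Let $N=2^R$ be the least power of two with $N\ge512d^3$. Let $g$ be the empirical flow of $N$ independent paths from $\mu$. Apply Lemma A.3(1) along a binary tree of depth $R$, and then apply (4). This shows that always
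$$\Phi(g)\ge\Gamma-R-c.$$

Call an index $i$ *bad* for $g$ if $|g(e)-f(e)|>1/(8d)$ for some edge $e$ of $G_i$. By Chebyshev's inequality and a union bound, this has probability at most $16d^3/N\le1/32$. By the law of large numbers, there is a list $g^1,\dots,g^J$ of such empirical flows in which each index is bad at most $J/16$ times. We may take $J$ to be an arbitrarily large multiple of $6^6$.

Let $x^j$ agree with $g^j$ on its bad indices and with $f$ elsewhere. Let $y^j$ agree with $f$ on these indices and with $g^j$ elsewhere. Put $\varphi=\Phi-\Phi(f)$, so that $\varphi\le\Gamma$. The swap bound gives
$$\Phi(y^j)\ge\Gamma-R-c-1-\varphi(x^j).\tag{7}$$

*Step 3: compressing the bad components.* The *support* of a flow $x$ is $\{i:x_i\ne f_i\}$. Flows with disjoint supports can be *merged*, by using each on its support and $f$ elsewhere. By the swap bound, $\varphi$ is additive under merging up to an error of one per merge.

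Suppose a list of $6b$ flows has each index in at most $3b$ supports. Place these flows at the inputs of a concentrator. For each index $i$, match the inputs whose supports contain $i$ into the outputs. Give each concentrator edge the flow that agrees with its input on the indices matched along it, and with $f$ elsewhere.

Each input is the merge of its edge flows. The edge flows at an output have disjoint supports, and we define the output as their merge. There are at most $72b$ merges in total, so
$$\operatorname{mean}_{\rm inputs}\varphi\le\tfrac23\operatorname{mean}_{\rm outputs}\varphi+12.$$
Each index lies in as many output supports as input supports.

Since $\frac1{16}\le\frac12(\frac23)^5$, we can apply this step six times, starting from $x^1,\dots,x^J$. We obtain
$$\frac1J\sum_j\varphi(x^j)\le\big(\tfrac23\big)^6\Gamma+36\le\frac\Gamma8+36.$$
By (7), some $y=y^j$ has $\Phi(y)\ge\frac78\Gamma-R-c-37$.

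*Step 4: conclusion.* Every edge satisfies $y(e)\le f(e)+1/(8d)$, so $\frac78y\le f^\circ$. Thus $y'=8f^\circ-7y$ is a nonnegative unit flow, and $f^\circ=\frac78y+\frac18y'$. By (5) and $\Phi(y')\ge0$,
$$\Phi(f^\circ)\ge\tfrac{49}{64}\Gamma-R-2c-37 .$$
This proves (6). ∎

**Lemma C.2 (Gluing).** Suppose every edge of $G$ advances time by one, with at most $S$ vertices per layer and at most $E$ edges between consecutive layers. Suppose also that every vertex can reach every vertex $D$ layers later, for some $D\ge1$. Then
$$K(G)=O\big(\log^3(2D)\log(2DS)+\log E\big).$$

*Proof.* Append a path at the sink so that $2D$ divides $T$. This changes neither $K$ nor the hypotheses. Fix a source–sink path with vertices $o_0,\dots,o_T$. For each vertex $v$ at a time $(2j+1)D$, fix a path $\mathrm{in}(v)$ from $o_{2jD}$ to $v$ and a path $\mathrm{out}(v)$ from $v$ to $o_{(2j+2)D}$.

Divide any path $\tau$ at the odd multiples of $D$, and number the segments from zero. To *reroute* a segment from $v$ to $v'$, replace it by $\mathrm{out}(v)\,\mathrm{in}(v')$. For the first segment use only $\mathrm{in}(v')$, and for the last use only $\mathrm{out}(v)$.

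Obtain $\tau^0$, $\tau^1$ and $\tau^{01}$ by rerouting the even segments, the odd segments and all segments, respectively. Then $(\tau,\tau^{01};\tau^0,\tau^1)$ is an exchange.

For $i\in\{0,1\}$, let $G^i$ be the subnetwork of paths that visit $o_{2jD}$ for all $j\equiv i\pmod2$. It is a series composition of networks with duration at most $4D$, at most $4DS+1$ vertices and at most $4DE$ edges. By Theorem B.1 and Lemma C.1, both subnetworks have stability constant at most some $K_0$ of the claimed order. Let $r^i$ be a local reward within $K_0\delta(F)$ of $F$ on $G^i$.

The paths $\tau^0$ and $\tau^{01}$ lie in $G^0$, and $\tau^1$ lies in $G^1$. Hence
$$r(\tau):=r^0(\tau^0)+r^1(\tau^1)-r^0(\tau^{01})$$
satisfies $|F(\tau)-r(\tau)|\le(3K_0+1)\delta(F)$.

Each term in $r(\tau)$ is a sum of weights of retained edges of $\tau$ and weights of fixed paths $\mathrm{in}(v)$ or $\mathrm{out}(v)$, for vertices $v$ of $\tau$. The latter can be charged to the edges entering $v$. So $r$ is local. ∎

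*Proof of Theorem 1(2).* The state graph is strongly connected; let $p\le S$ be its period. Trajectories starting in different cyclic classes never share a state-time pair. We may therefore construct the local reward separately for each starting class.

Fix a starting class. Each layer of states then lies in one cyclic class. The $p$-th power of the adjacency matrix is primitive on each class. By Wielandt's theorem (1950), a primitive matrix of order $s$ has strictly positive powers from exponent $(s-1)^2+1$ onwards. Thus any two states in the same class are joined by a walk of length exactly $D=pS^2\le S^3$. Apply Lemma C.2 with $E\le S^2A$. ∎

## Appendix D. Lower Bounds and Computational Hardness

*Proof of Theorem 3(1).* Let $m=\min\{A,H\}$, and assume $m\ge2$. Let $F$ be the entropy of the empirical distribution of the first $m$ actions. Any two distributions $p,q$ satisfy
$$0\le2\operatorname{Ent}\big(\tfrac{p+q}2\big)-\operatorname{Ent}(p)-\operatorname{Ent}(q)\le2\ln2 .$$
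An exchange preserves $p+q$, so $\delta(F)\le2\ln2$.

Take $x$ uniform in $\mathbb Z_m$. The laws given by $a_t=x$ and by $a_t=x+t$ have the same flow. Their rewards are $0$ and $\ln m$. Lemma A.1 gives $\Delta(F)\ge\frac12\ln m$. ∎

*Proof of Theorem 3(2).* Let the states be $\{\pm1\}^q$, with uniform initial distribution. An action appends a sign and drops the oldest one. This CMP is communicating. A trajectory is a sequence $x_1,\dots,x_{q+H}$, with $s_t=(x_{t+1},\dots,x_{t+q})$. Put
$$m=\min\{q,H-1\},\qquad F=\sum_{t=1}^mx_t\,x_{t+q+1}.$$

Term $t$ depends only on the transitions entering and leaving $s_t$. An exchange can change its sum over two trajectories only if they agree on $s_t$ and differ in both $x_t$ and $x_{t+q+1}$. This cannot happen at two times $t<t'\le m$, because $x_{t'}$ is a coordinate of $s_t$. Hence $\delta(F)\le4$.

For $\sigma=\pm1$, choose the first $q+1$ signs uniformly and set $x_{t+q+1}=\sigma x_t$ for all $t$. Every block of $q+1$ consecutive signs is uniform, so the two laws have the same flow. Their rewards are $\pm m$. Lemma A.1 gives $\Delta(F)\ge m$. ∎

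*Proof of Proposition 4.* We use a standard planting argument. Let $j=\lceil\log_2H\rceil$. For $x\in\mathcal A^H$, put
$$N_x(\tau)=|\{t:a_t=x_t\}|,\qquad F_x=\max\{0,N_x-j\}.$$
This reward is monotone and supermodular in the set of time-action pairs, and $\mathcal J^\star=H-j$. Since $N_x$ is local and $0\le N_x-F_x\le j$, we have $\delta(F_x)\le2j$.

For a fixed trajectory and uniformly random $x$,
$$\Pr\big(F_x(\tau)>0\big)\le\binom H{j+1}H^{-j-1}\le\frac1{(j+1)!}.$$
Consider an algorithm that queries at most $Q$ trajectories, and run it with all answers equal to zero. The queries and output of this run are independent of $x$. The true run differs from it with probability at most $Q/(j+1)!$.

The expected value of the returned policy, averaged over $x$, is therefore at most $H(Q+1)/(j+1)!$. This tends to zero when $Q=\mathrm{poly}(H)$. So for some $x$, the expected gap is at least $H-j-o(1)$. ∎
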